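# The Stationary Points of the Two-Source CC-CMA in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cross-correlation and constant modulus algorithm (CC-CMA) with mixing parameter $\alpha>0$, for a noise-free memoryless system with two outputs and two independent circular sources of unit modulus. Gu, Lazard, Rouillier and Xiang used computer algebra to find the root distribution of its stationarity system. They deduced that no stationary point with four nonzero gains is a local minimum unless $\alpha=1$. We prove both results by a short hand calculation, which also gives the roots explicitly. Two corrections follow. At $\alpha=1$ the roots form one arc, with no isolated points. When zero gains are included, the cost is free of undesired local minima exactly for $\alpha>1$.

**Keywords:** signal separation, constant modulus algorithm, cross-correlation, semi-algebraic set, saddle point.

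## 1 Introduction

In blind signal separation, a receiver must undo a mixing of independent signals without knowing the channel. The CC-CMA of Papadias and Paulraj [10] attempts this by descending a cost with two parts. The first is the constant modulus criterion [2], [12], which pushes each output towards a single source. The second, weighted by a mixing parameter $\alpha$, penalizes correlation between the outputs.

This cost is not convex, so one must ask whether it has local minima that fail to separate the sources. Castedo, Escudero and Dapena [1] studied the question for two complex sources and divided the stationary points into six groups. Their analysis was later shown to be incomplete [3], [5]. The difficult group is the sixth, in which each output contains both sources. The analyses in [6] and [9] do not cover it, since they concern real signals. Bounds on the mixing parameter for complex circular sources are discussed by Luo and Chambers [8].

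For sources of unit modulus, the sixth group was settled by Gu, Lazard, Rouillier and Xiang [3], [4]. Their main theorem [3, Theorem 5] counts the positive roots of four cubic equations for every $\alpha>0$. Its proof uses discriminant varieties [7], Gröbner bases, rational univariate representations [11] and certified root isolation. Further machine computations give the signs of Hessian minors at the roots. We know of no earlier proof that avoids such computations.

In this paper we solve the equations directly. We choose coordinates in which exchanging the two outputs only changes two signs. Adding and subtracting equations then gives every root. The formulas show that the correlation of the outputs is constant along each branch of roots. On the four nontrivial branches this alone forces a negative Hessian eigenvalue, so no minor has to be computed. The proofs use only calculus and rely on none of the cited results.

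Section 2 states the problem and Section 3 gives two elementary lemmas. The roots are found in Section 4 and their stability is determined in Section 5. Section 6 compares the formulas with published numerical values, and Section 7 concludes.

## 2 Problem Formulation

Let $s_1,s_2$ be independent sources with $|s_j|=1$ and $E[s_j]=E[s_j^2]=0$, such as $M$-ary phase shift keying symbols with $M\ge3$. The outputs are $y_i=g_{i1}s_1+g_{i2}s_2$, where $G=(g_{ij})\in\mathbb C^{2\times2}$. The cost is

$$J(G)=E[(|y_1|^2-1)^2]+E[(|y_2|^2-1)^2]+\alpha\,|E[y_1y_2^*]|^2,\qquad\alpha>0 .$$

Write $X=(a,b,c,d)=(|g_{11}|,|g_{12}|,|g_{21}|,|g_{22}|)$ and $g_{11}g_{12}^*g_{21}^*g_{22}=abcd\,e^{i\varphi}$. Taking the expectations gives

$$J(G)=f(X)+2\alpha\,abcd\,(1+\cos\varphi),\tag{1}$$

where

$$f=h(a,b)+h(c,d)+\alpha t^2,\qquad h(a,b)=(a^2+b^2-1)^2+2a^2b^2,\qquad t=ac-bd.\tag{2}$$

We regard $f$ as a polynomial on $\mathbb R^4$. Its stationary points are the roots of

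$$\begin{aligned}
a(2a^2+4b^2-2)+\alpha ct&=0, &\qquad b(2b^2+4a^2-2)-\alpha dt&=0,\\
c(2c^2+4d^2-2)+\alpha at&=0, &\qquad d(2d^2+4c^2-2)-\alpha bt&=0.
\end{aligned}\tag{3}$$

A root is *positive* if $a,b,c,d>0$. The positive roots form the semi-algebraic set (14) of [3]. (Terms appearing there as $-2\alpha|g_{ij}|^2$ must be read as $-2+\alpha|g_{ij}|^2$, in agreement with the gradient (6) of that paper.)

We call $G$ *separating* if $X=(1,0,0,1)$ or $X=(0,1,1,0)$. These matrices are the global minima of $J$. A *strict saddle* is a stationary point at which the real Hessian has a negative eigenvalue. Equivalently, the extended complex Hessian used in [3] is not positive semidefinite. As in [1] and [3], *global convergence* means that every local minimum of $J$ is separating.

## 3 Necessary Mathematical Knowledge

The first lemma removes the phases. The division into the cases $\cos\varphi=\pm1$ comes from [1] and [3].

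**Lemma 1.** *Let $G$ have moduli $X$.*

1. *If $abcd(1+\cos\varphi)\ne0$ and $G$ is stationary, then $G$ is a strict saddle.*
2. *Suppose $abcd(1+\cos\varphi)=0$. If $G$ is stationary, then $X$ solves (3), and $G$ is a strict saddle whenever $X$ is a strict saddle of $f$. If $X$ is a local minimum of $f$, then $G$ is a local minimum of $J$.*

*Proof.* In the first case, vary the phase of $g_{11}$ in (1). Stationarity gives $\sin\varphi=0$. Hence $\cos\varphi=1$, and the second derivative is $-2\alpha\,abcd<0$.

In the second case, multiply the rows and columns of $G$ by scalars of modulus one, which preserves $J$. Any three phases can be prescribed in this way, so we may assume

$$G=M(X):=\begin{pmatrix}a&b\\c&-d\end{pmatrix}.$$

Since $J\circ M=f$ on $\mathbb R^4$, the claims about stationary points follow. The claim about minima holds because the last term of (1) is nonnegative and vanishes at $G$. ∎

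The second lemma replaces the computation of minors. It applies the standard fact that a semidefinite quadratic form vanishes only on its kernel.

**Lemma 2.** *Let $F,q$ be smooth functions on $\mathbb R^k$. For $\alpha$ in an open interval, let $\gamma(\alpha)$ be a stationary point of $F+\alpha q$ depending smoothly on $\alpha$. If $q$ is constant along $\gamma$ and $\nabla q\neq0$ along $\gamma$, then each $\gamma(\alpha)$ is a strict saddle of $F+\alpha q$.*

*Proof.* Let $H$ be the Hessian of $F+\alpha q$ at $\gamma(\alpha)$. Differentiating $\nabla F(\gamma)+\alpha\nabla q(\gamma)=0$ gives $H\gamma'=-\nabla q$. Thus $\gamma'^TH\gamma'=-(q\circ\gamma)'=0$, and for small $\varepsilon>0$,

$$(\gamma'+\varepsilon\nabla q)^TH(\gamma'+\varepsilon\nabla q)=-2\varepsilon\|\nabla q\|^2+O(\varepsilon^2)<0.\qquad∎$$

## 4 Computation of the Root Distribution

For positive $X$, define coordinates $(\sigma,t,m,n)$ by

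$$\sigma=ac+bd,\qquad t=ac-bd,\qquad c/a=e^{m+n},\qquad d/b=e^{m-n}.$$

They map $(0,\infty)^4$ bijectively onto the region $\sigma>|t|$ of $\mathbb R^4$, with smooth inverse given by

$$a^2=\tfrac{\sigma+t}2e^{-m-n},\quad b^2=\tfrac{\sigma-t}2e^{n-m},\quad c^2=\tfrac{\sigma+t}2e^{m+n},\quad d^2=\tfrac{\sigma-t}2e^{m-n}.\tag{4}$$

We now prove the main theorem of [3] in explicit form.

**Theorem 1.** *Let $\beta=(1,1,1,1)/\sqrt3$.*

- *For $0<\alpha<1$, system (3) has exactly five positive roots. They are $\beta$ and the four points given, with independent signs, by*

$$t=\pm\frac1{\sqrt3},\quad \sinh m=\pm\sqrt{\frac{1-\alpha}{2\alpha}},\quad \sinh n=-3t\sinh m,\quad \sigma=\frac{\sqrt{(1+\alpha)(3-\alpha)}}3.\tag{5}$$

- *For $\alpha=1$, the positive roots form the arc $a=c$, $b=d$, $a^2+b^2=2/3$, which contains $\beta$.*
- *For $\alpha>1$, the only positive root is $\beta$.*

*Proof.* Put $x=c/a$ and $y=d/b$. Divide the two equations in the first line of (3) by $a$ and $b$ respectively, and solve them as a linear system in $a^2,b^2$:

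$$3a^2=1+\tfrac{\alpha t}2(x+2y),\qquad 3b^2=1-\tfrac{\alpha t}2(2x+y).$$

Since $t=xa^2-yb^2$ and $\sigma=xa^2+yb^2$, this pair is equivalent to

$$3t=x-y+\tfrac{\alpha t}2(x^2+4xy+y^2),\qquad 3\sigma=(x+y)\bigl(1+\tfrac{\alpha t}2(x-y)\bigr).$$

Now substitute $x-y=2e^m\sinh n$, $x+y=2e^m\cosh n$ and $xy=e^{2m}$. The second line of (3) arises from the first by exchanging $(a,b)$ with $(c,d)$. This exchange fixes $\sigma,t$ and negates $m,n$. Hence (3) is equivalent to the following equations, taken with both the upper and the lower signs:

$$3t\,e^{\mp m}=\pm2\sinh n+\alpha t\,(3+2\sinh^2n)\,e^{\pm m},\tag{6}$$

$$3\sigma=2\cosh n\,\bigl(e^{\pm m}\pm\alpha t\,e^{\pm2m}\sinh n\bigr).\tag{7}$$

The sum of the two equations (6) gives (8) below. Their difference, simplified by (8), gives (9). The difference of the two equations (7) gives (10), and their sum with weights $e^{\mp2m}$ gives (11). These operations are invertible, so (3) is equivalent to

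$$\alpha t\,(3+2\sinh^2n)=3t,\tag{8}$$

$$\sinh n=-3t\sinh m,\tag{9}$$

$$\sinh m=-\alpha t\cosh2m\,\sinh n,\tag{10}$$

$$3\sigma\cosh2m=2\cosh m\cosh n.\tag{11}$$

*Case $n=0$.* By (10), $m=0$, so $a=c$ and $b=d$. The system reduces to $(\alpha-1)(a^2-b^2)=0$ and $a^2+b^2=2/3$. This gives $\beta$ if $\alpha\ne1$, and the arc if $\alpha=1$.

*Case $n\neq0$.* By (9), $t$ and $m$ are nonzero. Equation (8) becomes

$$2\alpha\sinh^2n=3(1-\alpha),\tag{12}$$

which requires $\alpha<1$. Given (9) and (12), equation (10) is equivalent to

$$1=3\alpha t^2(1+2\sinh^2m)=3\alpha t^2+\tfrac{2\alpha}3\sinh^2n=3\alpha t^2+1-\alpha,$$

that is, to $t^2=1/3$. Then $\sinh^2m=(1-\alpha)/(2\alpha)$, and

$$\cosh2m=\frac1\alpha,\qquad\cosh^2m=\frac{1+\alpha}{2\alpha},\qquad\cosh^2n=\frac{3-\alpha}{2\alpha}.$$

So (11) gives the value of $\sigma$ in (5). Conversely, for $0<\alpha<1$ all four choices in (5) satisfy (8)–(11). They are positive roots because $9\sigma^2=3+\alpha(2-\alpha)>3=9t^2$. ∎

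**Remark.** For $\alpha=1$, [3, Theorem 5] lists a curve and three isolated points, among them $\beta$. The curve is the arc above, with $(X_1,\dots,X_4)=(a,b,c,d)$ and with its range read as $X_4^2<2/3$. Theorem 1 shows that every positive root, including $\beta$, lies on this arc. None is isolated.

## 5 Convergence Analysis

We first treat the sixth group, recovering the result of [3, Section 5].

**Theorem 2.** *If $\alpha\ne1$, every stationary point of $J$ with four nonzero entries is a strict saddle. If $\alpha=1$, then $J$ has local minima with four nonzero entries: these include every $G$ with $\cos\varphi=-1$ whose moduli lie on the arc of Theorem 1 and satisfy $ab<1/6$.*

*Proof.* By Lemma 1, it suffices to examine $f$ at the roots in Theorem 1.

Along the curve $\sqrt{2/3}\,(\cos\theta,\sin\theta,\sin\theta,\cos\theta)$ we have $t=0$ and $f=\frac29+\frac49\sin^22\theta$. The second derivative is negative at $\theta=\pi/4$, so $\beta$ is a strict saddle for every $\alpha$.

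Each of the four branches (5) is smooth on $0<\alpha<1$. On it, $q=t^2$ has the constant value $1/3$, and $\nabla q=2t(c,-d,a,-b)\neq0$. By Lemma 2, all these roots are strict saddles.

Now let $\alpha=1$ and $N=a^2+b^2+c^2+d^2$. Expanding (2) with $t^2=2a^2c^2+2b^2d^2-\sigma^2$ gives

$$f=\tfrac23+\tfrac34\bigl(N-\tfrac43\bigr)^2+\tfrac14(N-2\sigma)(N+2\sigma)+2(a^2-c^2)(b^2-d^2).$$

Since $N-2\sigma=(a-c)^2+(b-d)^2\ge2|a-c||b-d|$, every positive $X$ satisfies

$$f\ge\tfrac23+(N-2\sigma)\Bigl[\tfrac14(N+2\sigma)-(a+c)(b+d)\Bigr].$$

On the arc, $f=2/3$ and the bracket equals $2/3-4ab$. If $ab<1/6$, the bracket is positive in a neighborhood of the point, which is therefore a local minimum. ∎

It is concluded in [3] that the CC-CMA converges globally whenever $\alpha\neq1$. That step depends on the treatment of the other five groups in [1], and it fails for $\alpha<1$, where both outputs can settle on the same source. We therefore examine these groups as well. The idea of bounding the mixing parameter to exclude undesired minima appears in [8] and [9], and we claim no priority for the threshold below.

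**Theorem 3.** *Every local minimum of $J$ is separating if and only if $\alpha>1$. For $\alpha>1$, every nonseparating stationary point is a strict saddle.*

*Proof.* From (2),

$$f(a,b,c,d)=f(a,0,c,0)+Q_{a,c}(b,d)+b^4+d^4+\alpha b^2d^2,\tag{13}$$

where $Q_{a,c}(b,d)=(4a^2-2)b^2+(4c^2-2)d^2-2\alpha ac\,bd$.

Let $\alpha>1$. By Theorem 2 and Lemma 1, only nonnegative roots of (3) with a zero coordinate remain. We may permute the rows and columns of $G$.

Suppose first that a row vanishes, say $c=d=0$. Choose a unit vector $(u,v)$ with $au=bv$. Then $f(a,b,\varepsilon u,\varepsilon v)=f(X)-2\varepsilon^2+O(\varepsilon^4)$, so $X$ is a strict saddle.

Suppose next that no row vanishes and that $d=0$. Then $c\ne0$, and the last equation of (3) gives $ab=0$. If $a=0$, then (3) gives $b=c=1$, so $G$ is separating. If $b=0$, then (3) gives $2a^2+\alpha c^2=2c^2+\alpha a^2=2$. Consequently

$$Q_{a,c}(c,a)=4a^2c^2-\alpha(a^2+c^2)^2\le(1-\alpha)(a^2+c^2)^2<0,$$

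and $X$ is a strict saddle by (13).

For $\alpha=1$, Theorem 2 supplies nonseparating local minima.

Finally let $0<\alpha<1$ and $r=\sqrt{2/(2+\alpha)}$. The function

$$f(a,0,c,0)=(a^2-1)^2+(c^2-1)^2+\alpha a^2c^2$$

is a convex quadratic in $(a^2,c^2)$, minimized at $a=c=r$. The form

$$Q_{r,r}(b,d)=r^2\bigl[2(1-\alpha)(b^2+d^2)+\alpha(b-d)^2\bigr]$$

is positive definite, and hence so is $Q_{a,c}$ for $(a,c)$ near $(r,r)$. By (13) and Lemma 1, the nonseparating matrix $\begin{pmatrix}r&0\\r&0\end{pmatrix}$ is a local minimum of $J$. ∎

## 6 Numerical Results

As a check, which the proofs do not use, Table 1 evaluates (4) and (5) with $t>0$ and $m>0$. The values agree with those in [3, Tab. 1]. The other three roots in (5) are obtained by exchanging the rows of $G$, its columns, or both.

**Table 1.** A positive root of (3) for three values of $\alpha$.

| $\alpha$ | $a$ | $b$ | $c$ | $d$ | Label in [3] |
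|---|---|---|---|---|---|
| 0.9 | 0.8558 | 0.1534 | 0.7263 | 0.2884 | Solution 3 |
| 0.5 | 0.9424 | 0.0793 | 0.6488 | 0.4298 | Solution 4 |
| 0.3 | 0.9695 | 0.0481 | 0.6198 | 0.4901 | Solution 4 |

## 7 Conclusion

For two circular unit-modulus sources and a noise-free memoryless channel, one change of variables solves the stationarity system of the CC-CMA. The identity $t^2=1/3$ both determines the four nontrivial branches and shows that they are unstable. This gives the root distribution and the saddle point result of Gu, Lazard, Rouillier and Xiang without computer algebra. In this model, all local minima separate the sources precisely when $\alpha>1$.
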